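# Tensor Completion with an Unknown Tensor Network: The Sharp Sampling Threshold under a Tucker Wrapper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor networks with a Tucker wrapper give a common framework for the CP, Tucker, tensor train and tensor ring models of low-rank tensor completion. The existing guarantee for this framework takes the tensor diagram as given, and its sample size does not decrease when the core has an economical diagram. In this paper, we determine how many random entries are needed when the diagram is unknown. Consider a tensor with an arbitrary core, a generic wrapper, and multilinear ranks of smaller order than its side lengths. Let $D_*$ be the least dimension of a network of bounded size that represents it. Let $\Lambda$ be the threshold at which every slice receives as many entries as the rank of its mode. We show that $(1+o(1))\max\{D_*,\Lambda\}$ random entries determine the tensor exactly, together with a diagram of dimension $D_*$. Neither term can be lowered in general. The threshold is unchanged when these entries are mixed with any number of generic outliers at unknown positions. The main step is deterministic: a tensor of no larger multilinear rank that shares a small fraction of its entries with the target must have the same core. Our results concern identifiability, and the search procedure takes exponential time.

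## 1 Introduction

Images, videos and many other data sets are naturally stored as tensors [16], often with missing or corrupted entries. Low-rank tensor completion (LRTC) restores such data by assuming that they come from a model with few parameters. Most models in use are tensor networks (TN), including the CP, Tucker, hierarchical Tucker, tensor train and tensor ring formats.

Cai and Li [6] treat these formats together. They write the unknown tensor as a Tucker product whose core is a TN, call the outer factor matrices a *Tucker wrapper*, and regard LRTC as the system of nonlinear equations
$$\Pi_\Omega(\mathcal X)=\Pi_\Omega(\mathcal T),\tag{1}$$
where $\Pi_\Omega$ keeps the observed entries. For order $N$, side length $d$ and multilinear rank $(r,\dots,r)$, their convergence analysis asks for the order of $Nr^{N-1}d\log d$ entries, along with conditions on the iterates. This count does not depend on the network in the core. They assume that the graph and its internal weights are known, and leave the search for the diagram open.

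The uniqueness of solutions to (1) has been studied one format at a time. For generic matrices, see [15, 20, 21]. For $\mu$-incoherent matrices, the optimal order $\mu rd\log d$ was obtained recently [11]; see also [24]. Ashraphijuo, Aggarwal and Wang give sampling conditions for generic Tucker and tensor train tensors [1, 3] and for rank determination [4]. They also treat wide matrices in which a small fraction of the observations are generic outliers [2].

The closest sharp result is due to Hamaguchi and Tanigawa [10]. They show that $d\log d+(r+o(1))d\log\log d$ entries determine a generic tensor of fixed order and fixed CP rank $r$. For general networks, the pseudo-dimension bounds of Khavari and Rabusseau [14] control the prediction error but do not give exact recovery. Topology search has been approached heuristically [18], and with guarantees for trees when copies of a quantum state are available [9].

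To our knowledge, no sharp threshold for exact completion has been published for general networks, even with a known diagram. In this paper, we prove one with an unknown diagram. Fix the order, and fix a bound on the number of nodes and edges. The weights may grow, provided that the multilinear ranks satisfy $r_n=o(I_n)$, where $I_n$ is the length of mode $n$. Then
$$(1+o(1))\max\{D_*,\Lambda\}$$
random entries determine the tensor and a most economical diagram for it (Theorem 4.4). The constant $1$ is optimal (Proposition 4.5). The graph may have cycles, and the core may be non-generic and arbitrarily ill conditioned. The positions of the correct entries need not be known: every other entry may be replaced by continuous noise.

The proof passes from agreement on many entries to agreement on a large subtensor, and then to agreement everywhere. This outline comes from work on the rigidity of random graphs [17, 19], and it is also used in [10]. Those arguments work with a linearization at a generic point of one model. We compare the target directly with an arbitrary competing tensor, which is what permits non-generic cores and unknown diagrams. The new tool for this comparison is Theorem 4.1.

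Section 2 collects preliminaries, and Section 3 describes the search procedure. Section 4 states the recovery results. Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

**Notations.** Calligraphic letters $\mathcal T,\mathcal X,\mathcal G$ denote tensors, and $[q]=\{1,\dots,q\}$. The order is $N\ge2$. The index set is $\mathcal I=[I_1]\times\dots\times[I_N]$, and we put $M=|\mathcal I|$ and $d=\max_nI_n$. The *slice* $(n,i)$ consists of the indices whose $n$th coordinate is $i$. In a matrix product $AW$, the rows of $A$ are $a_i$ and the columns of $W$ are $w_j$. We write $A_U$ for a set of rows of the left factor and $W_L$ for a set of columns of the right factor. The pseudoinverse is denoted by $\dagger$. Logarithms are natural.

## 2 Preliminary

**Modal Product and Multilinear Rank.** The mode-$n$ unfolding of $\mathcal X$ is $\mathcal X_{(n)}$. The ranks of the $N$ unfoldings form the multilinear rank. For a tuple $A=(A^{(1)},\dots,A^{(N)})$, write
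$$[\![\mathcal G;A]\!]=\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}.$$
Operations on tuples are taken mode by mode, so that $[\![\,[\![\mathcal G;R]\!];A]\!]=[\![\mathcal G;AR]\!]$.

**Tensor Diagrams.** A *diagram* $\mathsf G$ is a finite graph with positive integer edge weights at most $M$, together with $N$ outgoing edges of weights $s_n\in[I_n]$. Each node is either *free*, carrying an arbitrary tensor, or *diagonal*, as in the CP format. Outgoing edges are attached to free nodes. The *size* of $\mathsf G$ is its total number of nodes and edges, outgoing edges included.

Contracting real node tensors gives a core $\mathcal G'$. The *model* $\mathscr M(\mathsf G)$ consists of all tensors $[\![\mathcal G';B]\!]$ with $B^{(n)}\in\mathbb R^{I_n\times s_n}$. Requiring orthonormal columns in $B^{(n)}$ gives the same model, since a triangular factor can be absorbed into a free node. We say that $\mathsf G$ *represents* the tensors in $\mathscr M(\mathsf G)$.

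**Dimension and Degree.** The *dimension* $D(\mathsf G)$ is the dimension of the Zariski closure of $\mathscr M(\mathsf G)$ in $\mathbb C^{\mathcal I}$. It equals the maximal rank of the Jacobian of the parametrization, and is at most the number of parameters.

The degree of an affine algebraic set is the sum of the degrees of its irreducible components. We use the Bézout inequality [12]: any two affine algebraic sets satisfy $\deg(V\cap V')\le\deg V\cdot\deg V'$.

**Transcendence Degree.** A point of a $c$-dimensional algebraic set defined over a field $k$ has transcendence degree at most $c$ over $k$.

Suppose that the entries of $a_1,\dots,a_q\in\mathbb C^r$ are algebraically independent over $k$. Let $k'\supset k$ have transcendence degree $\tau$ over $k$. If each $a_i$ lies in a subspace of codimension $c_i$ defined over $k'$, then $qr\le\tau+\sum_i(r-c_i)$. That is,
$$\textstyle\sum_ic_i\le\tau.\tag{2}$$

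**Sampling.** A Bernoulli($p$) subset of a finite set $Q$ can be coupled to contain a Poisson($p|Q|$) number of independent uniform draws from $Q$. Indeed, such draws hit the elements independently with probability $1-e^{-p}\le p$.

For $x\ge r$, put
$$\varphi_r(x)=x-r-r\log(x/r).$$
Both $\varphi_r(x)$ and $\varphi_r(x)/x$ are increasing. The Chernoff bound gives $\mathbb P\{\mathrm{Poisson}(x)\le r\}\le e^{-\varphi_r(x)}$.

## 3 Algorithm

### 3.1 Nonlinear Equations with an Unknown Diagram

We are given values $y_e$ on a set $\widehat\Omega=\Omega\cup O$. On $\Omega$ they are entries of $\mathcal T$, and on $O$ they are outliers. The partition is not revealed. For each diagram $\mathsf G$, consider the equations
$$\mathcal X_e=y_e\quad(e\in\widehat\Omega),\qquad\mathcal X\in\mathscr M(\mathsf G).\tag{3}$$
When $O$ is empty, this is (1).

A model of dimension $D$ can be expected to satisfy about $D$ equations whatever the data are. We therefore accept a fit only if it satisfies noticeably more than $D$ equations.

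We must also prefer small wrappers. Changing one unobserved entry of $\mathcal T$ preserves all the equations and raises each multilinear rank by at most one. So uniqueness cannot hold among all larger wrappers.

### 3.2 Algorithm Details

> **Algorithm 1: Completion with diagram search**
>
> **Input:** the data on $\widehat\Omega$, a size bound $K$, the expected number $m$ of correct entries, and a margin $\varepsilon$.
>
> 1. Call a pair $(\mathsf G,\mathcal X)$ *admissible* if $\mathsf G$ has size at most $K$, $D(\mathsf G)\le m$, and $\mathcal X\in\mathscr M(\mathsf G)$ satisfies at least $D(\mathsf G)+\varepsilon m/2$ of the equations (3).
> 2. Keep the admissible pairs with the smallest $s_1+\dots+s_N$.
> 3. Of these, keep the pairs that satisfy the most equations.
> 4. Return one of them with the smallest $D(\mathsf G)$.

There are finitely many diagrams and finitely many subsets of equations. In exact real arithmetic, the algorithm can therefore be carried out by quantifier elimination. It is not efficient. For evidence of a gap between statistical and computational thresholds in noisy tensor completion, see [5].

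## 4 Recovery Analysis

The tensor $\mathcal T$ is fixed, and all probabilities refer to $\Omega$. We make the following assumptions.

**A1** Each index belongs to $\Omega$ independently with probability $p$, and $m=pM$.

**A2** $\mathcal T=[\![\mathcal G;A]\!]$, where $\mathcal G\in\mathbb R^{r_1\times\dots\times r_N}$ has multilinear rank $(r_1,\dots,r_N)$, $A^{(n)}\in\mathbb R^{I_n\times r_n}$, and $r_n\le I_n/2$. We put $\rho=\sum_nr_n/I_n$.

**A3** For each $n$, the entries of any $\lfloor I_n/2\rfloor$ rows of $A^{(n)}$ are algebraically independent over the field generated by the entries of $\mathcal G$ and of the other factors.

**A4** $0<\varepsilon\le1/2$, $K\ge N+1$, and $\rho\le K^{-250/\varepsilon}$.

**A5** The set $O$ is disjoint from $\Omega$. The values $y_e$, $e\in O$, are algebraically independent over $\mathbb F$, the algebraic closure in $\mathbb C$ of the field generated by the entries of $\mathcal G$ and $A$.

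We comment on these assumptions.

**(a)** A2 places no restriction on the core beyond fixing its rank.

**(b)** For every fixed core, A3 holds almost surely if the factors have a joint density. It also holds almost surely for independent uniformly distributed orthonormal factors, as in the random orthogonal model of [7]. Indeed, the Stiefel manifold is connected and analytic, and its projection to any $I_n-r_n$ rows has nonempty interior.

**(c)** A4 says that the wrapper compresses every mode. For fixed $K$ and $\varepsilon$, it holds eventually whenever $r_n=o(I_n)$ for all $n$. We have not optimized the numerical constants.

**(d)** A5 holds almost surely for additive noise with a density. The set $O$ may be empty, may depend on $\Omega$, or may be all of $\mathcal I\setminus\Omega$.

### 4.1 Full Observation Case

Suppose first that a tensor $\mathcal X$ can be compared with $\mathcal T$ on every entry. A small fraction of exact agreements, in arbitrary positions, already identifies the core.

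**Theorem 4.1.** *Assume A2 and A3. Let $\mathcal X\in\mathbb C^{\mathcal I}$ agree with $\mathcal T$ on more than a fraction*
$$\theta_0=39N\rho^{1/5}$$
*of the entries. Then $\operatorname{rank}\mathcal X_{(n)}\ge r_n$ for every $n$. If equality holds for every $n$, then $\mathcal X=[\![\mathcal G;B]\!]$ for some matrices $B^{(n)}$ of full column rank. These can be taken real if $\mathcal X$ is real.*

Nothing is assumed about the factors of $\mathcal X$. The rank bound resembles the rigidity of generic matrices in the sense of Valiant [22], and our proof also counts transcendence degrees.

A direct count shows only that two row spaces nearly coincide on a large set of columns. To make them coincide exactly, we choose a large set of columns on which their discrepancy $\delta$ is least. We then bound the relevant degrees of freedom of $\mathcal X$ by a small multiple of $\delta I_n$. The generic rows of $A^{(n)}$ require a larger multiple, and this forces $\delta=0$.

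### 4.2 Partial Observation Case

The next result says that a network with the right wrapper size cannot fit the data unless it represents the whole tensor.

**Theorem 4.2.** *Assume A1–A5. With probability at least $1-e^{-m}$, every admissible pair $(\mathsf G,\mathcal X)$ has the following properties.*

1. *$s_n\ge r_n$ for all $n$.*
2. *If $s_n=r_n$ for all $n$, then $\mathcal X=[\![\mathcal G;B]\!]$ for some $B$. Moreover, $\mathcal T$ is obtained from the node tensors of $\mathcal X$ by changing only the wrapper. In particular, $\mathsf G$ represents $\mathcal T$.*

This theorem applies even when some slices contain no observation. To recover the wrapper too, each mode-$n$ slice needs at least $r_n$ entries. Define $\lambda_n\ge r_n$ and $\Lambda$ by
$$\varphi_{r_n}(\lambda_n)=\log I_n,\qquad\Lambda=\max_nI_n\lambda_n.$$
Since $(\sqrt x-\sqrt r)^2\le\varphi_r(x)\le x-r$, we have
$$r_n+\log I_n\le\lambda_n\le\big(\sqrt{r_n}+\sqrt{\log I_n}\big)^2.\tag{4}$$

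Let $D_*$ be the least dimension of a diagram of size at most $K$ that represents $\mathcal T$. The one-node diagram shows that such a diagram exists. Our sampling condition is
$$(1-\varepsilon)m\ge\max\{D_*,\Lambda\},\qquad m\ge2^{38}N^6\varepsilon^{-9}d.\tag{5}$$

**Lemma 4.3.** *Assume A1–A5 and (5). With probability at least $1-e^{-d}-\sum_n(I_n^{-\varepsilon/4}+6/I_n)$, every tensor $[\![\mathcal G;B]\!]\ne\mathcal T$ satisfies fewer than $|\Omega|$ of the equations (3).*

Together, these two results give the main theorem.

**Theorem 4.4.** *Assume A1–A5 and (5). With probability at least $1-2\sum_nI_n^{-\varepsilon/4}$, Algorithm 1 returns $\mathcal X=\mathcal T$ and a diagram of dimension $D_*$ that represents $\mathcal T$.*

Both terms in the maximum are necessary, even if the diagram is known and there are no outliers.

**Proposition 4.5.** *Fix $\varepsilon\in(0,1/2]$. Consider a sequence of problems satisfying A1–A3 with $\min_nI_n\to\infty$, and let $\mathsf G$ represent $\mathcal T$. In either of the following cases, (1) has infinitely many solutions in $\mathscr M(\mathsf G)$ with probability tending to one.*

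1. *$m\le(1-\varepsilon)\Lambda$ and $p\le\varepsilon/2$.*
2. *$m\le(1-\varepsilon)D(\mathsf G)$, and $\mathcal T$ is the point of $\mathscr M(\mathsf G)$ given by parameters that are algebraically independent over $\mathbb Q$.*

**Remark 1.** Fix $N$ and $K$, and let $r_n=o(I_n)$ for all $n$. Since $\Lambda\ge d\log d$, the second condition in (5) eventually follows from the first. Hence $(1+o(1))\max\{D_*,\Lambda\}$ entries suffice, for arbitrary aspect ratios.

The theorem also allows $N$ and $K$ to grow. If $\rho\le d^{-c}$, then $K$ may be as large as $d^{c\varepsilon/250}$. For equal sides and ranks, the second condition in (5) remains redundant when $N^6=o(r+\log d)$.

**Remark 2.** Suppose that there are no outliers and that the events used to prove Theorem 4.4 hold. Take any diagram of size at most $K$ with $D(\mathsf G)\le(1-\varepsilon)m$ and $\sum_ns_n\le\sum_nr_n$. Then (1) either has no solution in $\mathscr M(\mathsf G)$, or has $\mathcal T$ as its only solution. Thus any solver that reaches zero residual on such a diagram has found $\mathcal T$, even if the diagram was chosen after looking at the data.

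Table 1 compares sample sizes. The hypotheses differ between rows, and for fixed CP rank, [10] has a finer second-order term than ours.

**Table 1.** Entries for exact recovery of a $d\times d\times d$ tensor of multilinear rank $(r,r,r)$.

| Result | Setting | Number of entries |
|---|---|---|
| Xia and Yuan [23] | Tucker, incoherent, polynomial time | $O(r^{7/2}d^{3/2}\log^{7/2}d+r^7d\log^6d)$ |
| Cai and Li [6] | known diagram, conditions on the iterates | $O(r^2d\log d)$ |
| Hamaguchi and Tanigawa [10] | generic CP, fixed $r$ | $d\log d+(r+o(1))d\log\log d$ |
| Theorem 4.4 | any core, generic wrapper, unknown diagram, outliers, $r=o(d)$ | $(1+o(1))\max\{D_*,\Lambda\}$, with $D_*\le r^3+3rd$ |

## 5 Examples

**Example 1 (standard formats).** Fix $N$, and let $I_n=d$ and $r_n=r$ with $\log d\ll r\ll d$. By (4), $\Lambda=(1+o(1))rd$. By Lemma A.2, $D_*\ge Nr(d-r)$. So $(1+o(1))D_*$ entries suffice. Furthermore, $D_*-Nr(d-r)$ is at most

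- $r^N$ for every core;
- $NRr$ for a core of CP rank $R$;
- $Nrw^2$ for a tensor train or ring with bond dimension $w$;
- $Nrw^4$ for a square grid with bond dimension $w$.

Algorithm 1 attains the best applicable bound without being told the format. For an unstructured core with $N=3$ and $r=\sqrt d$, it needs $(4+o(1))d^{3/2}$ entries, whereas $r^2d\log d=d^2\log d$.

**Example 2 (almost all entries corrupted).** Take a generic $d\times d$ matrix of rank $r$, with $\log d\ll r\ll d$. Fix $\eta>0$. Leave each entry intact with probability $(2+\eta)r/d$, and add independent continuous noise to all the others. With probability tending to one, the matrix and its rank are recovered exactly, although the fraction of outliers tends to one.

**Example 3 (compression is needed).** Let $\mathcal T=S\otimes v$, where $S$ is a generic $d\times d$ matrix of rank $\lfloor\eta d\rfloor$, $v\in\mathbb R^d$ is generic, and $\eta\in(0,1/2)$ is fixed. With $\tau=2\eta-\eta^2$, we have $\max\{D_*,\Lambda\}=(\tau+o(1))d^2$.

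The samples involve $(1-e^{-m/d^2}+o(1))d^2$ entries of $S$. Uniqueness requires this number to be at least $(\tau-o(1))d^2$, and hence $m\ge(1+\tau/2-o(1))D_*$. So the condition $r_n=o(I_n)$ cannot be weakened to $r_n\le\eta I_n$.

**Example 4 (incoherence cannot replace A3).** The following construction is standard [8, 24]. Take a block diagonal matrix with $r=\sqrt d$ all-ones blocks of equal size. It is perfectly incoherent. Adding the indicator vector of a column block to one row does not raise the rank. So all $rd$ such row segments must be sampled, which takes the order of $rd\log d$ entries. Here $\max\{D_*,\Lambda\}\le2rd$ for large $d$.

## 6 Conclusion

We have determined the sampling threshold for exact completion of tensor networks with a generic, compressing Tucker wrapper. It is the larger of the dimension of the network and the cost of covering the slices. To first order, no further entries are needed to find the diagram, to handle a non-generic core, or to locate generic outliers.

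Our proof gives neither an efficient search nor stability when the correct entries are slightly perturbed. It would be interesting to know how many more entries these two requirements cost when the diagram is unknown.

# Appendix

## A Preliminary Lemmas

Write $\mathcal T_{(n)}=A^{(n)}W^{(n)}$, where $W^{(n)}$ is the unfolding of $\mathcal G$ multiplied by all the factors except $A^{(n)}$. The entries of a mode-$n$ slice correspond to the columns of $W^{(n)}$. By A3, any $r_n$ rows of $A^{(n)}$ are linearly independent.

The first lemma is the usual distance bound for product codes.

**Lemma A.1.** *For $l\in[q]$, let $A_l$ be a $u_l\times r_l$ matrix, $u_l\ge r_l$, in which any $r_l$ rows are independent. If $\mathcal H\ne0$, then $[\![\mathcal H;A_1,\dots,A_q]\!]$ vanishes on at most a fraction $\sum_lr_l/u_l$ of its entries.*

*In particular, under A2 and A3, a proper subspace of $\mathbb C^{r_n}$ contains at most a fraction $\rho$ of the columns of $W^{(n)}$.*

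*Proof.* The vectors $a$ with $\mathcal H\times_1a=0$ form a proper subspace, which contains fewer than $r_1$ rows of $A_1$. For each other row $a$, apply induction to $\mathcal H\times_1a$.

For the second claim, let $a\ne0$ annihilate the subspace. Then $\mathcal G\times_na\neq0$ by A2, and the first claim bounds the number of zeros of $aW^{(n)}$. ∎

**Lemma A.2.**

1. *Let $V$ be the Zariski closure of the image of a polynomial map of degree at most $K$. Then $\deg V\le K^{\dim V}$. This applies to the model of a diagram of size at most $K$.*
2. *There are at most $(K^4M)^K$ diagrams of size at most $K$, and each has dimension at least $d$.*
3. *Assume A2 and A3, and let $\mathsf G$ represent $\mathcal T$. Then $D(\mathsf G)\ge\sum_nr_n(I_n-r_n)$. Lowering the outgoing weights to $(r_1,\dots,r_N)$ gives a diagram that represents $\mathcal T$ and has no larger dimension.*

*Proof.* 1. Put $D=\dim V$. The image contains a dense open subset of $V$. So a generic affine subspace of codimension $D$ meets $V$ in $\deg V$ points, all in the image. Its preimage is defined by $D$ equations of degree at most $K$, and has at most $K^D$ components by the Bézout inequality. Each component maps to one point. For a diagram, the degree of the parametrization is the number of nodes plus $N$, which is at most the size.

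2. There are at most $K^2$ choices for the numbers of nodes and edges, $2^K$ for the node types, and $K^2M$ for each edge. The product is at most $(K^4M)^K$. Every model contains all rank-one tensors: let each node tensor have a single nonzero entry, in position $(1,\dots,1)$.

3. Let $\mathcal T=[\![\mathcal G';B]\!]$ be a representation by $\mathsf G$. Then $\mathcal G=[\![\mathcal G';A^\dagger B]\!]$. Absorbing the matrices $A^\dagger B$ into the free nodes gives a representation with outgoing weights $r_n$. Padding with zeros shows that the smaller model lies in the original one.

Now keep the first $r_n$ rows of every $A^{(n)}$ fixed, and vary the others. Row $i$ in mode $n$ is determined by the entries in slice $(n,i)$ whose other coordinates are among the fixed rows. So this is an injective polynomial map of $\sum_nr_n(I_n-r_n)$ complex variables into the closure of the model. ∎

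The next lemma is the main step toward Theorem 4.1. Only one of its four matrices is generic.

**Lemma A.3.** *Let $k\subset\mathbb C$ be a field and $0<\gamma\le1/4$. Suppose that:*

- *$W\in k^{r\times\ell}$, and every set of at least $\gamma^2\ell$ columns of $W$ has rank $r$;*
- *$A\in\mathbb C^{h\times r}$ has algebraically independent entries over $k$, and $h>9\ell/\gamma^2$;*
- *$B\in\mathbb C^{h\times r}$, $Z\in\mathbb C^{r\times\ell}$, and $BZ$ agrees with $AW$ on at least $4\gamma h\ell$ entries.*

*Then $B_U=A_UR$ for some invertible matrix $R$ and some set $U$ of at least $\gamma h$ rows.*

*Proof.* Note that $r\le\ell$.

*Step 1: pruning.* Repeatedly delete a row with fewer than $2\gamma\ell$ remaining agreements, or a column with fewer than $2\gamma h$. This removes fewer than $4\gamma h\ell$ agreements. So nonempty sets $I$ of rows and $J$ of columns remain. For $i\in I$, put
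$$F_i=\{j\in J:b_iz_j=a_iw_j\}.$$
Then $|F_i|\ge2\gamma\ell$, and each $j\in J$ lies in at least $2\gamma h$ of these sets.

*Step 2: a set of least defect.* For $L\subset J$, let $P(L)$ be the space of row vectors $a$ such that $aW_L$ lies in the row space of $Z_L$. Put $\delta(L)=r-\dim P(L)$. Among the sets $L\subset J$ with $|L|\ge\gamma\ell$, choose one that minimizes $\delta(L)$, and call the minimum $\delta$.

Choose a linear map $f$ on $P(L)$ with $f(a)Z_L=aW_L$. It is injective because $W_L$ has rank $r$. Extend it to an invertible map $a\mapsto aR$, and replace $(B,Z)$ by $(BR^{-1},RZ)$. This changes neither $BZ$ nor any defect, and now
$$\operatorname{rank}(Z_L-W_L)\le\delta.$$
Factoring this difference shows that the field $k_1=k(Z_L)$ has transcendence degree at most $\delta(r+\ell)\le2\delta\ell$ over $k$.

*Step 3: the rows of $B$.* Let $U=\{i\in I:|F_i\cap L|\ge\gamma|L|\}$. Counting agreements in the columns $L$ gives $2\gamma h|L|\le|U||L|+\gamma h|L|$. Hence $|U|\ge\gamma h$.

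For $i\in U$, the set $F_i\cap L$ has at least $\gamma^2\ell$ elements. So it contains an $r$-set $L_i$ with $W_{L_i}$ invertible. Therefore
$$a_i=b_iC_i,\qquad C_i=Z_{L_i}W_{L_i}^{-1}\in k_1^{r\times r},\qquad\operatorname{rank}(C_i-\mathrm{Id})\le\delta.\tag{6}$$
The kernel of $C_i$ has dimension at most $\delta$. Thus $b_i$ has transcendence degree at most $\delta$ over $k_1(a_i)$.

*Step 4: a small set of rows.* For $S\subset U$, let $J(S)$ be the set of columns that lie in $F_i$ for at least $3\ell$ rows $i\in S$. Start with $S=\emptyset$. As long as some $i\in U\setminus S$ has $|F_i\setminus J(S)|\ge\gamma\ell$, add it to $S$. Each addition increases
$$\sum_{j\in J}\min\big\{3\ell,\ |\{i\in S:j\in F_i\}|\big\}$$
by at least $\gamma\ell$, and this sum never exceeds $3\ell^2$. At the end,
$$|S|\le3\ell/\gamma,\qquad|F_i\cap J(S)|\ge\gamma\ell\quad\text{for all }i\in U\setminus S.\tag{7}$$

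*Step 5: the columns of $Z$.* Fix $j\in J(S)$, and put $S_j=\{i\in S:j\in F_i\}$. Let $H$ be the span of the rows $b_i$, $i\in S_j$, and let $c$ be its codimension. The space $H$ is defined over an extension of $k_1$ of transcendence degree at most $cr$.

By (6), each $a_i$ with $i\in S_j$ lies in $HC_i$. This subspace is defined over the same extension and has codimension at least $c$. So (2) gives
$$3\ell c\le2\delta\ell+cr\le2\delta\ell+c\ell,$$
and therefore $c\le\delta$. The column $z_j$ solves the linear equations $b_iz_j=a_iw_j$, $i\in S_j$. Hence it has transcendence degree at most $\delta$ over $k(A_S,B_S)$.

*Step 6: the count.* Put $k_2=k_1(A_S,B_S,Z_{J(S)})$. By Steps 2, 3 and 5, its transcendence degree over $k(A_S)$ is at most $2\delta\ell+\delta|S|+\delta\ell$.

For $i\in U\setminus S$, the row $a_i$ lies in $P(F_i\cap J(S))$. This subspace is defined over $k_2$. By (7) and the choice of $L$, its codimension is at least $\delta$. The entries of these rows are algebraically independent over $k(A_S)$, so (2) gives
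$$\delta(|U|-|S|)\le\delta(3\ell+|S|).$$
But $|U|\ge\gamma h>9\ell/\gamma\ge3\ell+2|S|$. Hence $\delta=0$.

By (6), $b_i=a_i$ for all $i\in U$. Undoing the replacement in Step 2 gives $B_U=A_UR$. ∎

For a tensor $\mathcal X$ and a number $\alpha$, call a slice *heavy* if $\mathcal X$ agrees with $\mathcal T$ on at least a fraction $\alpha$ of it. Otherwise call it *light*.

**Lemma A.4.** *Assume A2 and A3, and let $13\rho^{1/5}\le\alpha\le1/4$. Suppose that $\mathcal X_{(n)}=BZ$ with $B\in\mathbb C^{I_n\times r_n}$. Then every set of at least $\alpha I_n$ heavy mode-$n$ slices contains a set $U$ with*
$$|U|\ge\alpha^2I_n/8,\qquad B_U=A^{(n)}_UR\quad\text{for some invertible }R.$$

*Proof.* Shrink the given set to a set $H$ of size $\lceil\alpha I_n\rceil\le I_n/2$. Put $r=r_n$, $\gamma=\alpha/8$ and $\ell=\lceil2r/\gamma^2\rceil\le3r/\gamma^2$. The hypothesis implies $\rho\le\alpha\gamma^4/90$.

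Draw $\ell$ columns of the unfolding independently and uniformly. The fraction of agreements in the resulting $|H|\times\ell$ array has mean at least $\alpha$. So it is at least $\alpha/2=4\gamma$ with probability at least $\alpha/2$.

If $2r$ of the sampled columns of $W^{(n)}$ have rank less than $r$, then at least $r+1$ of them lie in the span of their predecessors among these $2r$. Each such span is a proper subspace. By Lemma A.1, the probability that this happens for some $2r$ columns is at most
$$\binom\ell{2r}4^r\rho^{r+1}\le\rho\,(9e^2\rho/\gamma^4)^r\le\rho<\alpha/2.$$
Hence some sample has agreement fraction at least $4\gamma$, and every $2r$ of its columns have rank $r$.

We have $\gamma^2\ell\ge2r$ and $9\ell/\gamma^2\le27\rho I_n/\gamma^4<|H|$. Now apply Lemma A.3 to this sample and the rows $H$, with $k$ the field in A3. ∎

Call such a set $U$ a *cluster*. By repeated use of Lemma A.4, the mode-$n$ slices split into the light slices, at most $8/\alpha^2$ clusters, and fewer than $\alpha I_n$ *leftover* slices. For clusters $U_1,\dots,U_N$ in the $N$ modes,
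$$\textstyle\sum_nr_n/|U_n|\le8\rho/\alpha^2\le\alpha.\tag{8}$$

To treat outliers, let $u(\mathcal X)$ be the transcendence degree of the entries of $\mathcal X$ over $\mathbb F$. For $Q\subset\mathcal I$, define the *score*
$$\sigma_Q(\mathcal X)=|\{e\in\Omega\cap Q:\mathcal X_e=\mathcal T_e\}|+u(\mathcal X),\qquad\sigma=\sigma_{\mathcal I}.$$
By A5, a tensor $\mathcal X$ matches at most $u(\mathcal X)$ outliers. So it satisfies at most $\sigma(\mathcal X)$ of the equations (3). The tensor $\mathcal T$ satisfies exactly $|\Omega|$ of them.

The next lemma is a weighted form of the Bézout argument used for hitting sets [13].

**Lemma A.5.** *Assume A1. Let $V\subset\mathbb C^{\mathcal I}$ be an irreducible variety defined over $\mathbb F$, of dimension $D$ and degree $\Delta$. Let $Q\subset\mathcal I$ be nonempty, and let $0<\theta<1$. Denote by $V_\theta$ the set of points of $V$ that agree with $\mathcal T$ on at most a fraction $\theta$ of $Q$.*

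1. *For $t>0$,*
$$\mathbb P\{\exists\,\mathcal X\in V_\theta:\sigma_Q(\mathcal X)\ge D+t\}\le\Delta\,e^{2p|Q|}\theta^t.$$
2. *If $Q=\mathcal I$, then*
$$\mathbb P\{\exists\,\mathcal X\in V_\theta:\sigma(\mathcal X)\ge|\Omega|\}\le\Delta\,4^De^{-(1-\theta)m/4}.$$

*Proof.* Draw $e_1,e_2,\dots$ independently and uniformly from $Q$. Maintain a list of irreducible varieties, starting with $V$. At step $j$, replace each member by the components of its intersection with the hyperplane $\{\mathcal X_{e_j}=\mathcal T_{e_j}\}$. Always discard members that miss $V_\theta$. All members are defined over $\mathbb F$, since $\mathbb F$ is algebraically closed.

Fix $\omega\ge1$, and give a member $V'$ the weight $\omega^{\dim V'}\deg V'$. Since $V'$ meets $V_\theta$, it lies in the next hyperplane with probability at most $\theta$. Otherwise the dimension drops, and the Bézout inequality shows that its contribution to the weight is divided by at least $\omega$. So the expected total weight after $q$ steps is at most $\Delta\omega^D(\theta+(1-\theta)/\omega)^q$.

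Call $(e_1,\dots,e_q)$ *$u$-bad* if some $\mathcal X\in V_\theta$ with $u(\mathcal X)\ge u$ agrees with $\mathcal T$ on it. Such an $\mathcal X$ lies in a surviving member, whose dimension is then at least $u$. By Markov's inequality,
$$\mathbb P\{(e_1,\dots,e_q)\text{ is }u\text{-bad}\}\le\Delta\,\omega^{D-u}\big(\theta+(1-\theta)/\omega\big)^q.\tag{9}$$

For part 1, take $\omega=1/\theta$. If the event occurs, then for some $u\in\{0,\dots,D\}$, the set $\Omega\cap Q$ contains a $u$-bad set of size $q=D-u+\lceil t\rceil$. By (9), the expected number of these sets is at most
$$\Delta\,\theta^{u-D}(2\theta)^q\frac{(p|Q|)^q}{q!}\le\Delta\,\theta^t\frac{(2p|Q|)^q}{q!}.$$
Different values of $u$ give different values of $q$. Summing proves part 1.

For part 2, a tensor in the event disagrees with $\mathcal T$ on at most $u(\mathcal X)\le D$ elements of $\Omega$. Delete each element of $\Omega$ independently with probability $1/2$. Given the event, with probability at least $2^{-D}$, some point of $V_\theta$ agrees with $\mathcal T$ on all the survivors.

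The survivors can be coupled to contain a Poisson($m/2$) number of uniform draws. Take $\omega=2$ and $u=0$ in (9), and average over $q$. This bounds the unconditional probability of such an agreement by $\Delta2^De^{-(1-\theta)m/4}$. Multiplying by $2^D$ proves part 2. ∎

Put
$$\kappa=\varepsilon^3/128,\qquad\nu_0=\big(\kappa/(2N)\big)^2.$$
If a set $S$ of slices contains $q_n$ slices of mode $n$, its *mass* is $\nu(S)=\sum_nq_n/I_n$.

**Lemma A.6.** *Assume A1–A4 and (5). With probability at least $1-\sum_n(I_n^{-\varepsilon/4}+6/I_n)$, both of the following hold.*

1. *For every slice $(n,i)$ and every subspace of $\mathbb C^{r_n}$ of codimension $c\ge1$, more than $c+\kappa m/I_n$ elements of $\Omega$ in the slice have their column of $W^{(n)}$ outside the subspace.*
2. *For every set $S$ of slices with $0<\nu(S)\le\nu_0$, at most $\kappa\nu(S)m/N$ elements of $\Omega$ lie in two or more slices of $S$.*

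*Proof.* 1. Fix a slice, and put $\mu=m/I_n$ and $r=r_n$. By (5), $\kappa\mu\ge1$ and $r\le\lambda_n\le(1-\varepsilon)\mu$.

Suppose that the claim fails for this slice. Removing at most $\kappa\mu+1$ suitable elements leaves at most $c-1$ columns outside the subspace, so the remaining columns have rank less than $r$. Now delete each element of $\Omega$ independently with probability $\varepsilon/4$. Given the failure, the surviving columns have rank less than $r$ with probability at least
$$(\varepsilon/4)^{2\kappa\mu}\ge e^{-\varepsilon^2\mu/16}.$$

The survivors can be coupled to contain a Poisson($(1-\varepsilon/4)\mu$) number of uniform draws from the slice. Until the rank is full, each draw raises it with probability at least $1-\rho\ge1-\varepsilon/4$, by Lemma A.1. So the unconditional probability of rank less than $r$ is at most $\exp(-\varphi_r((1-\varepsilon/2)\mu))$.

Put $x_0=(1-3\varepsilon/4)\mu$. Since $x_0\ge(1+\varepsilon/4)\lambda_n$, we have $\varphi_r(x_0)\ge(1+\varepsilon/4)\log I_n$. Also $\varphi_r'(x)=1-r/x\ge\varepsilon/4$ for $x\ge x_0$. Hence
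$$\varphi_r((1-\varepsilon/2)\mu)\ge(1+\varepsilon/4)\log I_n+\varepsilon^2\mu/16.$$
The slice therefore fails with probability at most $I_n^{-1-\varepsilon/4}$. Sum over all slices.

2. Fix $S$, and put $\nu=\nu(S)$ and $x=\kappa\nu m/N$. The number of elements in question is binomial with mean at most $\nu^2m/2$. By the Chernoff bound and $\nu\le\nu_0$, it exceeds $x$ with probability at most
$$\big(eN\nu/(2\kappa)\big)^x\le\nu^{x/2}.$$

The function $y\log(1/y)$ increases on $(0,\nu_0]$. So $\nu\log(1/\nu)\ge N^{-1}\sum_n(q_n/I_n)\log(I_n/q_n)$, where terms with $q_n=0$ are omitted. By (5), $\kappa m\ge4N^2d$, and hence $\nu^{x/2}\le\prod_n(q_n/I_n)^{2q_n}$. Summing over all $S$ gives at most
$$\prod_n\Big(1+\sum_{1\le q\le\nu_0I_n}(eq/I_n)^q\Big)-1\le\prod_n(1+3/I_n)-1\le6\sum_n1/I_n.$$
Here we used $(eq/I_n)^q\le(eq/I_n)(e\nu_0)^{q-1}$ and $\sum_n1/I_n\le\rho\le1/3$. ∎

## B Proofs of the Main Results

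### Proof of Theorem 4.1

Put $\alpha=13\rho^{1/5}$, so that $\theta_0=3N\alpha$. We may assume $\theta_0<1$, and then $\alpha<1/6$. In each mode, the light slices contain at most $\alpha M$ agreements. So more than $\alpha I_n$ slices of mode $n$ are heavy.

Suppose that $\operatorname{rank}\mathcal X_{(n)}<r_n$. Write $\mathcal X_{(n)}=BZ$, where $B$ has $r_n$ columns and the last one is zero. Lemma A.4 gives $B_U=A_U^{(n)}R$ with $|U|\ge\alpha^2I_n/8\ge r_n$. The right side has rank $r_n$, which is a contradiction.

Now let $\mathcal X$ have multilinear rank $(r_1,\dots,r_N)$. Write $\mathcal X=[\![\mathcal G';B]\!]$ with $B^{(n)}$ of full column rank $r_n$, real if $\mathcal X$ is real. Split every mode into light slices, leftover slices and clusters.

At most $2N\alpha M$ agreements lie in a light or leftover slice. So more than $\alpha M$ agreements lie in products of clusters. Hence there is one such product $U_1\times\dots\times U_N$ on which the agreement fraction exceeds $\alpha$. Let $R$ be the tuple of matrices of these clusters. On this product,
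$$\mathcal X-\mathcal T=[\![\,[\![\mathcal G';R]\!]-\mathcal G;\ A^{(1)}_{U_1},\dots,A^{(N)}_{U_N}]\!].$$
By Lemma A.1 and (8), $[\![\mathcal G';R]\!]=\mathcal G$. Thus $\mathcal X=[\![\mathcal G;BR^{-1}]\!]$. Finally, $R^{(n)}=(A^{(n)}_{U_n})^\dagger B^{(n)}_{U_n}$ is real if $B^{(n)}$ is real. ∎

### Proof of Theorem 4.2

If $m<d$, there are no admissible pairs, by Lemma A.2. So let $m\ge d$. By A4, $d\ge1/\rho\ge K^{500}$. The logarithm of the number of diagrams is therefore at most
$$K(4\log K+N\log d)\le5K^2\log d\le d\le m.$$

By A4 again, $\theta_0<1$ and $\theta_0^{\varepsilon/2}\le39K^{-24}$. Apply Lemma A.5(1) to the closure of each model of dimension at most $m$, with $Q=\mathcal I$, $\theta=\theta_0$ and $t=\varepsilon m/2$. Each closure has degree at most $K^m$. Since $K\ge3$, the total failure probability is at most
$$e^mK^me^{2m}\theta_0^{\varepsilon m/2}\le(39e^3K^{-23})^m\le e^{-m}.$$

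An admissible pair satisfies $\sigma(\mathcal X)\ge D(\mathsf G)+\varepsilon m/2$. So outside this failure event, $\mathcal X$ agrees with $\mathcal T$ on more than a fraction $\theta_0$ of all entries. Theorem 4.1 gives $s_n\ge\operatorname{rank}\mathcal X_{(n)}\ge r_n$.

If $s_n=r_n$ for all $n$, it also gives $\mathcal X=[\![\mathcal G;B]\!]$ with real factors of full column rank. Then $\mathcal T=[\![\mathcal X;AB^\dagger]\!]$, which changes only the wrapper of $\mathcal X$. ∎

### Proof of Lemma 4.3

We show that $\sigma(\mathcal X)<|\Omega|$ for every $\mathcal X=[\![\mathcal G;B]\!]\ne\mathcal T$. Put
$$\beta=\frac{\nu_0}{4N},\qquad\zeta=\frac\beta{32N}=\frac{\varepsilon^6}{2^{23}N^4},\qquad\alpha=N^{-48/\varepsilon}.$$
By A4, $13\rho^{1/5}\le\alpha$. Since $N^{-1/\varepsilon}\le\varepsilon$, we have $\alpha\le\varepsilon^7N^{-82}\le\varepsilon\zeta/8$. Lemma A.2(3) and (5) give
$$\textstyle\sum_nr_nI_n\le D_*/(1-\rho)\le(1-\varepsilon/2)m.\tag{10}$$

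*Step 1: a high score forces agreement almost everywhere.* A *pattern* $\pi$ is a splitting of every mode into light slices, leftover slices and clusters, with the sizes given by Lemma A.4. Every $\mathcal X=[\![\mathcal G;B]\!]$ has a pattern. Each slice receives one of at most $2+8/\alpha^2\le\alpha^{-3}$ labels. So the number of patterns is at most
$$\alpha^{-3Nd}\le\exp(144N^2d/\varepsilon).$$

Fix a pattern $\pi$. Let $\xi$ be the largest fraction of light slices in any one mode. Consider the tensors $[\![\mathcal G;B]\!]$ in which the light and leftover rows are arbitrary and each cluster $U$ has the form $B_U^{(n)}=A_U^{(n)}R_U$, with $R_U$ arbitrary. Their closure $V_\pi$ is irreducible and defined over $\mathbb F$, and it contains every tensor with pattern $\pi$. Counting parameters, and using $8\rho\le\alpha^3$ and (10), gives
$$D_\pi:=\dim V_\pi\le\sum_n\Big((\xi+\alpha)r_nI_n+\frac{8r_n^2}{\alpha^2}\Big)\le(\xi+2\alpha)(1-\varepsilon/2)m.$$
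By Lemma A.2(1), $\deg V_\pi\le N^{D_\pi}$.

*Case $\xi\ge\zeta$.* Let $Q$ be the union of the light slices in a mode that attains $\xi$. Put $\mu=p|Q|=\xi m$. Since $2\alpha\le\varepsilon\xi/4$, we have $D_\pi\le(1-\varepsilon/4)\mu$.

Tensors with pattern $\pi$ agree with $\mathcal T$ on at most a fraction $\alpha$ of $Q$. Apply Lemma A.5(1) with $\theta=\alpha$ and $t=\varepsilon\mu/8$. Except with probability
$$N^\mu e^{2\mu}\alpha^{\varepsilon\mu/8}=(e^2N^{-5})^\mu\le e^{-\mu},$$
all these tensors have $\sigma_Q(\mathcal X)<(1-\varepsilon/8)\mu$. By the Chernoff bound, $|\Omega\cap Q|\ge(1-\varepsilon/8)\mu$ except with probability $e^{-\varepsilon^2\mu/128}$. When both statements hold,
$$\sigma(\mathcal X)\le\sigma_Q(\mathcal X)+|\Omega\setminus Q|<|\Omega|.$$

*Case $\xi<\zeta$.* Now $D_\pi\le2\zeta m$. Apply Lemma A.5(2) with $\theta=1-\beta$. Since $\log(4N)\le2N$, the failure probability is at most
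$$(4N)^{2\zeta m}e^{-\beta m/4}\le e^{-\beta m/8}.$$
Outside this event, every $\mathcal X\in V_\pi$ with $\sigma(\mathcal X)\ge|\Omega|$ agrees with $\mathcal T$ on more than a fraction $1-\beta$ of the entries.

In either case, the failure probability is at most $2\exp(-\varepsilon^2\zeta m/128)$. By (5), this is at most $2\exp(-256N^2d/\varepsilon)$. Summing over the patterns gives at most $e^{-d}$.

From now on, assume that none of these failures occurs and that the conclusions of Lemma A.6 hold. Suppose for a contradiction that $\mathcal X=[\![\mathcal G;B]\!]\ne\mathcal T$ has $\sigma(\mathcal X)\ge|\Omega|$. Then $\mathcal X$ disagrees with $\mathcal T$ on fewer than $\beta M$ entries.

*Step 2: almost all rows of the wrapper are correct.* Let $H_n$ be the set of mode-$n$ slices with agreement fraction at least $3/4$. Then $|H_n|\ge(1-4\beta)I_n$. Write $\mathcal X_{(n)}=B^{(n)}Z$. By Lemma A.4, $H_n$ contains a cluster $U$; call its matrix $R^{(n)}$.

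A column $j$ with at least $r_n$ agreements in the rows $U$ satisfies $R^{(n)}z_j=w_j$. Such columns form at least a fraction $3/4-r_n/|U|\ge1/2$ of all columns. So for every $i\in H_n$, the vector $b_i(R^{(n)})^{-1}-a_i$ annihilates at least a quarter of the columns of $W^{(n)}$. By Lemma A.1, this vector is zero. Thus
$$B^{(n)}_{H_n}=A^{(n)}_{H_n}R^{(n)}.$$

The product $H_1\times\dots\times H_N$ has at least $(1-4N\beta)M$ entries, so $\mathcal X=\mathcal T$ on at least half of it. Also $\sum_nr_n/|H_n|\le2\rho<1/2$. Lemma A.1, applied as in the proof of Theorem 4.1, gives $[\![\mathcal G;R]\!]=\mathcal G$.

We may therefore replace $B$ by $BR^{-1}$ without changing $\mathcal X$. Let $S$ be the set of slices $v$ whose rows $b_v$ and $a_v$ now differ. It is nonempty, and $\nu(S)\le4N\beta=\nu_0$.

*Step 3: no row is incorrect.* Let $v\in S$ be a slice of mode $n$. Call an element of $\Omega$ in $v$ *private* if it lies in no other slice of $S$. At a private element with column $w_j$ of $W^{(n)}$, the value of $\mathcal X-\mathcal T$ is $(b_v-a_v)w_j$.

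Let $E_v$ be the span of the columns of those private elements at which $\mathcal X=\mathcal T$, and let $c_v$ be its codimension. The nonzero vector $b_v-a_v$ annihilates $E_v$, so $c_v\ge1$. Since $E_v$ is defined over $\mathbb F$, the row $b_v$ has transcendence degree at most $c_v$ over $\mathbb F$. The rows outside $S$ have entries in $\mathbb F$. Hence
$$u(\mathcal X)\le\sum_{v\in S}c_v.$$

By Lemma A.6(1), more than $c_v+\kappa m/I_n$ elements of $\Omega$ in $v$ have their column outside $E_v$. Each of them is either a private disagreement or lies in at least two slices of $S$.

Sum over $v\in S$. A private element is counted at most once, and any other element at most $N$ times. Let $g$ be the number of elements of $\Omega$ at which $\mathcal X\ne\mathcal T$. By Lemma A.6(2),
$$\sum_{v\in S}c_v+\kappa\nu(S)m<g+\kappa\nu(S)m.$$
So $g>u(\mathcal X)$, and $\sigma(\mathcal X)=|\Omega|-g+u(\mathcal X)<|\Omega|$. This is the required contradiction. ∎

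### Proof of Theorem 4.4

Assume the conclusions of Theorem 4.2 and Lemma 4.3, and assume $|\Omega|\ge(1-\varepsilon/2)m$. The last event fails with probability at most $e^{-\varepsilon^2m/8}$. By (5) and $I_n\ge K^{500}$, the total failure probability is at most
$$3e^{-d}+\sum_n(I_n^{-\varepsilon/4}+6/I_n)\le2\sum_nI_n^{-\varepsilon/4}.$$

By Lemma A.2(3), some diagram $\mathsf G_*$ of size at most $K$ represents $\mathcal T$, has dimension $D_*$, and has outgoing weights $r_n$. Since $|\Omega|\ge D_*+\varepsilon m/2$, the pair $(\mathsf G_*,\mathcal T)$ is admissible.

By Theorem 4.2, line 2 of the algorithm keeps exactly the admissible pairs with $s_n=r_n$ for all $n$. All their tensors have the form $[\![\mathcal G;B]\!]$. By Lemma 4.3, line 3 keeps exactly those with $\mathcal X=\mathcal T$. These include $(\mathsf G_*,\mathcal T)$, so line 4 returns a diagram of dimension $D_*$. ∎

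### Proof of Proposition 4.5

1. Let mode $n$ attain $\Lambda$, and write $I,r,\lambda$ for $I_n,r_n,\lambda_n$. Suppose that some mode-$n$ slice has fewer than $r$ observations. Then a nonzero real vector annihilates the corresponding columns of $W^{(n)}$. Adding its multiples to that row of $A^{(n)}$ gives infinitely many solutions of (1).

The $I$ slices are sampled independently. So it suffices to prove $Iq\to\infty$, where $q$ is the probability that a given slice has fewer than $r$ observations.

Since $-\log(1-p)\le p/(1-\varepsilon/2)$, the number of observations in a slice is stochastically dominated by a Poisson variable of mean $\mu=(1-\varepsilon/2)\lambda$. If $\mu\le r$, then $q\ge\mathbb P\{\mathrm{Poisson}(r)<r\}$. This is bounded below by a positive absolute constant, since it is positive for each $r$ and tends to $1/2$.

If $\mu>r$, then $r!\le e\sqrt r\,(r/e)^r$ gives
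$$q\ge\frac{e^{-\mu}\mu^{r-1}}{(r-1)!}\ge\frac{e^{-\varphi_r(\mu)}}{e\mu}\ge\frac{I^{-1+\varepsilon/2}}{e\lambda}.$$
In this case $r/\lambda<1-\varepsilon/2$. So $(\log I)/\lambda=\varphi_r(\lambda)/\lambda$ is at least a constant $c_\varepsilon>0$. Hence $Iq\ge c_\varepsilon I^{\varepsilon/2}/(e\log I)\to\infty$.

2. Since $D(\mathsf G)\ge d\to\infty$, we have $|\Omega|<D(\mathsf G)$ with probability tending to one. Let $\Phi$ be the parametrization of the model. The maps $\Phi$ and $\Pi_\Omega\circ\Phi$ have rational coefficients. So their Jacobians have maximal, locally constant rank at the algebraically independent parameters of $\mathcal T$.

Near these parameters, the real level set of $\Pi_\Omega\circ\Phi$ is therefore a connected manifold of codimension at most $|\Omega|$. The kernel of the Jacobian of $\Phi$ has codimension $D(\mathsf G)>|\Omega|$. Hence $\Phi$ is not constant on this manifold, and its values there give infinitely many solutions of (1). ∎
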